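# What Timing and Information Set Assumptions Identify When Technology Is Nonseparable and Changes over Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We derive the exact identified set delivered by timing and information set assumptions when a production function with $d$ flexible inputs is nonparametric, nonseparable in productivity, and free to change every period. The researcher assumes only that productivity is a stochastically increasing Markov process given the firm's information. We require that the data be an invertible function of $d+1$ persistent shocks with full-support forecasts and additive innovations. The innovations must satisfy smoothness, tail and completeness conditions, as normal ones do. Rival models need not share this structure. We show that the whole sequence of production functions is then identified up to at most $d$ numbers. With linear first-order shock dynamics and a Lipschitz condition on input demand, the identified set has dimension exactly $d$. In the benchmark of Ackerberg, Frazer, Kim, Luo, and Su (2023), the true solution and the pseudo-solution are joined by a continuum of spurious trends in the output elasticity, which their sign restriction does not remove. If the shocks are independent, differ in predictability and move inputs in known directions, a backward-looking timing assumption and a sign restriction restore point identification.

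## 1 Introduction

Production functions are usually estimated by restricting when firms choose their inputs and what they know at the time (Olley and Pakes (1996), Blundell and Bond (2000), Ackerberg, Caves, and Frazer (ACF, 2015)). The resulting moment conditions can have several solutions. ACF and Kim, Luo, and Su (2019) encounter this in simulations, and Yang and Kimoto (2026) in Chilean data. Ackerberg, Frazer, Kim, Luo, and Su (AFKLS, 2023) trace the problem to the assumptions themselves. In a linear model, a persistent input shock has every property attributed to productivity, which creates a second, isolated solution. A sign restriction removes it.

That analysis also maintains that technology is linear, additive in productivity and constant over time. It leaves open how much of the identification comes from timing and how much from these other restrictions. The question matters for the measurement of market power. A production-based markup is an output elasticity divided by a revenue share, so a change in markups can be told apart from a change in technology only if the path of the elasticity is identified (De Loecker, Eeckhout, and Unger (2020), Fernald, Gandhi, Ruzic, and Traina (2026)).

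This paper drops all three restrictions. We consider data that are an invertible function of productivity and $d$ input shocks, all of them persistent. The shocks have full-support forecasts and additive innovations whose density satisfies smoothness, tail and completeness conditions. For such data we obtain three results.

First, the timing assumption reduces an arbitrary sequence of unknown functions to at most $d$ unknown numbers (Theorem 1). In a smooth model, the output elasticities at one point in one year after the first determine the technology at every point in every year.

Second, if the shocks follow a linear first-order autoregression and input demand satisfies a Lipschitz condition, the identified set has dimension exactly $d$, however long the panel (Theorem 2). The two solutions of AFKLS are the two constant paths in a continuum of paths.

Third, if the shocks are independent, differ in predictability and move inputs in known directions, point identification can be restored with no restriction on functional form or technological change (Theorem 3). The key added restriction is that a flexible input reveals nothing about past productivity once current productivity is known.

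Two points about scope are worth making at the outset. Our conditions on the shocks describe the data generating process (DGP), and we do not impose them on rival models. A rival may have any input process and any stochastically increasing law of motion. Also, the conditions are substantive. We exclude fixed effects and heavy-tailed innovations, and we treat measurement error of unknown distribution only in the normal benchmark. We do not study estimation.

The closest nonparametric work is Ackerberg, Hahn, and Pan (2022), who identify nonseparable functions from timing assumptions. Their control function argument applies to inputs chosen before the current innovation is seen, whereas ours are chosen afterwards. For flexible inputs, Gandhi, Navarro, and Rivers (2020) and Pan (2022) use first-order conditions and a scalar unobservable, and Utamaru (2026) uses three conditionally independent input demands. Curves of solutions to parametric moment conditions are studied by Arellano, Hansen, and Sentana (2012).

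Our DGP resembles the nonlinear vector autoregression of Duffy and Mavroeidis (2026), who identify its shocks up to a rotation; see also Matzkin (2008) and Khemakhem, Kingma, Monti, and Hyvärinen (2020). Those results compare two complete systems of the same form. A timing assumption restricts just one scalar function of the data, so there is no second joint density to compare. The step that replaces the comparison is Lemma 1. It concerns statistics whose distribution depends on a single function of a vector parameter, a subject going back to Linnik (1968). To our knowledge the lemma is new.

Section 2 characterizes the identified set. Section 3 considers other models, and Section 4 turns to remedies. Proofs are in the Appendix.

## 2 The Under-Identification Problem

A large population of firms is observed at dates $t=0,\dots,T$, with $T\ge1$. We omit the firm subscript. Log output is

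$$y_t=f_t(x_t,\omega_t), \tag{1}$$

where $x_t\in\mathbb R^d$ collects the log inputs and $f_t$ is continuous and strictly increasing in productivity $\omega_t$. Nothing links $f_t$ to $f_{t-1}$. Put $w_t=(y_t,x_t)$ and $n=d+1$, and let $I_t$ be the information in $w_0,\dots,w_t$.

**Assumption 1.** For $t=1,\dots,T$ and every $c$, $\Pr(\omega_t>c\mid I_{t-1})$ is almost surely a nondecreasing function of $\omega_{t-1}$.

This is the first-order Markov assumption of ACF. If it holds for a larger information set of the firm, it holds for $I_{t-1}$ by iterated expectations. Inputs are flexible in that $x_t$ may respond to $\omega_t$.

We describe a technology by its inverse. Let $D_t$ be the open set, specified below, in which $w_t$ takes values. A *candidate* is a sequence of continuous functions $\tilde r_t:D_t\to\mathbb R$, each strictly increasing in $y$. It is a *solution* if $\tilde\omega_t=\tilde r_t(w_t)$ satisfies Assumption 1. Each solution, together with the observed input process, reproduces the data. The solutions therefore form the sharp identified set.

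Write $X\sim Y$ if $X$ is identically equal to a continuous, strictly increasing function of $Y$. The units of productivity in (1) are arbitrary, so we treat candidates that are related by $\sim$ at every date as the same. They have the same isoquants and the same output elasticities at every $(y,x)$.

We begin with the AFKLS benchmark, for now without measurement error:

$$y_t=\alpha+\beta x_t+\omega_t,\quad x_t=\pi+\theta\omega_t+\kappa_t,\quad \omega_t=\rho_\omega\omega_{t-1}+\xi_t,\quad \kappa_t=\rho_x\kappa_{t-1}+u_t. \tag{2}$$

Take $\theta,\rho_\omega,\rho_x>0$ and $\gamma=\rho_\omega/\rho_x\neq1$, and let $(\xi_t,u_t)$ have mean zero and be independent of the past. AFKLS show that both $\beta$ and $\beta+1/\theta$ solve the usual moment condition.

Now choose any $\lambda$ such that $1+\lambda\gamma^t$ has the same strict sign for $t=0,\dots,T$, and set

$$\tilde\beta_t=\beta+\frac1\theta\,\frac{\lambda\gamma^t}{1+\lambda\gamma^t}. \tag{3}$$

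Up to a constant, the residual $y_t-\tilde\beta_tx_t$ equals

$$\tilde\omega_t=\frac{\omega_t-\lambda\gamma^t\kappa_t/\theta}{1+\lambda\gamma^t}.$$

Because $\gamma^t\rho_x=\gamma^{t-1}\rho_\omega$, the numerator is $\rho_\omega$ times its own lag plus an independent innovation. Every path (3) is thus a solution. For $\lambda>0$ it is a logistic curve that lies between the truth ($\lambda=0$) and the pseudo-solution ($\lambda=\infty$).

This construction is elementary. The harder question is whether there are other solutions among all nonlinear and nonseparable technologies. We answer it for the following class of DGPs.

**Assumption 2.** (a) $x_t=h_t(\omega_t,\kappa_t)$, where $\kappa_t\in\mathbb R^d$ and $h_t$ is continuous and one-to-one in $\kappa$.

(b) The shocks $s_t=(\omega_t,\kappa_t)$ satisfy

$$s_t=a_t+\varepsilon_t,\qquad a_t=G_t(s_0,\dots,s_{t-1}),$$

where $\varepsilon_t$ is independent of $I_{t-1}$ and $G_t$ is continuous, open and onto $\mathbb R^n$. The initial state $s_0$ has a positive density on $\mathbb R^n$.

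**Assumption 3.** Each $\varepsilon_t$ has a density $e^{-V_t}$ on $\mathbb R^n$, with $V_t$ twice continuously differentiable, such that (a) $\nabla^2V_t\preceq MI$ for some $M>0$; (b) $|\nabla V_t(z)|\to\infty$ as $|z|\to\infty$; and (c) the characteristic function has no real zeros.

One can think of $\kappa_t$ as unobserved input prices. By (1) and Assumption 2(a), the map $W_t$ from $s_t$ to $w_t$ is continuous and one-to-one. By invariance of domain it is a homeomorphism onto an open set, which is our $D_t$.

The condition on $G_t$ says that all $n$ shocks are persistent. It holds if $G_t$ is continuous and, for each earlier history, a homeomorphism of $\mathbb R^n$ in $s_{t-1}$.

Assumption 3 allows the components of $\varepsilon_t$ to be dependent. It holds for nonsingular normal distributions and for their finite mixtures with a common mean. Parts (a) and (b) hold for all their finite mixtures, since sums of log-convex functions are log-convex and $z'\nabla V_t(z)$ grows quadratically.

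**Theorem 1.** *Under Assumptions 2 and 3, a candidate is a solution if and only if there are nonzero vectors $v_1,\dots,v_T\in\mathbb R^{d+1}$ such that*

$$\tilde\omega_t\sim v_t's_t\quad\text{and}\quad\tilde\omega_{t-1}\sim v_t'a_t,\qquad t=1,\dots,T. \tag{4}$$

*Two solutions that agree at one date agree at all dates. In particular, the direction of $v_T$, a point of the $d$-dimensional sphere, determines the solution.*

So the only mistake that the timing assumption permits is to confuse productivity with a linear combination of the true shocks.

The intuition is as follows. Under Assumption 1, all the probabilities $\Pr(\tilde\omega_t>c\mid I_{t-1})$ rank the forecasts $a_t$ in the same way. As $c$ rises, their logarithms become arbitrarily steep functions of $a_t$, while their curvature stays bounded below. This is possible only if the lower contour sets of the common ranking are convex. Letting $c$ fall shows that the upper contour sets are convex too. The contours must then be hyperplanes.

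**Corollary 1.** *Suppose also that $W_t$ is a $C^1$ diffeomorphism for some $t\ge1$. Two solutions with the same $d$ output elasticities at a single point of $D_t$ coincide everywhere and at all dates.*

We next ask whether the data pin down these $d$ numbers. Let $e_0$ be the unit vector that selects $\omega$. Let $C_t$ be the convex cone of vectors $v$ for which $v'W_t^{-1}(y,x)$ is strictly increasing in $y$.

**Theorem 2.** *Let Assumptions 1–3 hold with $a_t=\mu_t+A_ts_{t-1}$ and $A_t$ nonsingular. The solutions are exactly the sequences $\tilde\omega_t\sim v_t's_t$ with $v_t\in C_t$ for $t=0,\dots,T$ and*

$$v_{t-1}=A_t'v_t,\qquad t=1,\dots,T. \tag{5}$$

*Suppose also that for some $L$ and all $t$,*

$$h_t(\omega,\kappa)=h_t(\omega^*,\kappa^*)\ \Longrightarrow\ |\kappa-\kappa^*|\le L|\omega-\omega^*|. \tag{6}$$

*Then the admissible $v_T$ form a convex cone with $e_0$ in its interior. The identified set has dimension exactly $d$, and the truth is not locally identified for any $T$.*

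Condition (6) says that the change in input prices needed to offset a change in productivity is at most proportional to it. For example, suppose $y=F_t(x)+\omega$, log revenue is $y/\nu$ for a constant markup $\nu$, and $\kappa^j$ is the log price of input $j$. The first-order conditions are

$$\kappa^j=y/\nu-x^j+\log\partial_jF_t(x)-\log\nu,$$

so (6) holds. Here every $v's$ is a multiple of $y$ plus a function of $x$. All the solutions are then Hicks-neutral, and imposing neutrality would not help.

In the benchmark, $C_t=\{(v^0,v^1):v^0>\theta v^1\}$, and (5) gives $v_t=(c_0\rho_\omega^{-t},c_1\rho_x^{-t})$ for constants $c_0,c_1$. This is (3) with $\lambda=-\theta c_1/c_0$. Under Assumptions 2 and 3, the paths (3), including $\lambda=\infty$, are therefore the entire nonparametric identified set. The two AFKLS solutions are its only time-invariant members.

The ambiguity can be large. Take $\beta=0.6$, $\theta=1$, $\rho_\omega=0.9$, $\rho_x=0.8$ and $T=20$. The data are equally consistent with an elasticity that rises from 0.62 to 0.80 ($\lambda\gamma^T=1/4$) and with one that falls from 0.58 to 0.40 ($\lambda\gamma^T=-1/6$). A constant markup could be read as rising or falling by about 30 percent.

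## 3 Pseudo-Solutions in More General Models

### 3.1 Nonlinear and Higher-Order Dynamics

Theorem 1 also shows which dynamics break the continuum. Superscripts denote coordinates, with $s_t^0=\omega_t$.

**Proposition 1.** *Let Assumptions 1–3 hold.*

*(a) Suppose $a_t^j=g_t^j(s_{t-1}^j)$ for all $t$ and $j$, where each $g_t^j$ is an increasing homeomorphism of $\mathbb R$. If at some date $t\ge2$ at most one of $g_t^0,\dots,g_t^d$ is affine, there are at most $d+1$ solutions.*

*(b) Suppose that at some date $t\ge2$ the last $d$ coordinates of $a_t$ are $B_1\kappa_{t-1}+B_2\kappa_{t-2}$, with $B_2$ nonsingular. Then the truth is the only solution.*

Part (b) covers AR(2) input shocks, which AFKLS study by simulation. Under our assumptions, extra roots found in such a design solve the chosen unconditional moments but do not satisfy Assumption 1.

### 3.2 Capital

Let $f_t$, $h_t$ and the candidates also depend, jointly continuously, on a vector $k_t$ of observed inputs chosen at $t-1$. Include $k_0,\dots,k_t$ in $I_{t-1}$. If investment has its own source of variation, these inputs add no dimension to the identified set.

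**Proposition 2.** *Let Assumption 2 hold for each value of $k_t$, with $a_t=G_t(s_{t-1})$, and let Assumption 3 hold. If $(s_{t-1},k_{t-1},k_t)$ has full support for each $t\ge1$, the conclusions of Theorem 1 hold, with vectors $v_t$ that do not depend on capital.*

### 3.3 Measurement Error in Output

AFKLS allow output to be observed with an error $\eta_t$. A rival model may then choose its own error as well as its own technology.

**Proposition 3.** *In (2), let $T\ge2$, and let $s_0$ and the innovations be nonsingular normal. Let observed output be $y_t+\eta_t$, where the $\eta_t$ are normal, mutually independent and independent of the shocks. Suppose a rival model generates the same data from output $\tilde y_t+\tilde\eta_t$, where*

- *the $\tilde\eta_t$ are mutually independent and independent of $(\tilde y_t,x_t)_{t\le T}$, which has a density; and*
- *a candidate $\tilde r_t(\tilde y_t,x_t)$ satisfies Assumption 1 for the history of $(\tilde y,x)$.*

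*Then $\tilde r_t\sim\tilde y-\tilde\beta_tx$ for $t=1,\dots,T$, with $\tilde\beta_t$ of the form (3) for some $\lambda\in\mathbb R\cup\{\infty\}$.*

The paths found in Section 2 remain solutions, since one can keep $\tilde\eta_t=\eta_t$.

### 3.4 Beyond Additive Innovations

The bound of $d$ dimensions does not require additivity. Let $p(w\mid a)$, $a\in\mathbb R^n$, be positive densities on an open set $D$, twice continuously differentiable in $a$. Call the family *regular* if:

- **(R1)** For each closed ball $K$ there is $M_K>0$ with $\nabla_a^2\log p(w\mid a)\succeq-M_KI$ for all $a\in K$ and $w\in D$.
- **(R2)** For each $a$ and $N$, $|\nabla_a\log p(w\mid a)|\ge N$ for all $w$ outside some compact subset of $D$.

**Proposition 4.** *Suppose $w_0$ has a positive density on $D_0$. Suppose the density of $w_t$ given $I_{t-1}$ is $p_t(\cdot\mid\Phi_{t-1}(w_{t-1}))$, where $p_t$ is regular on $D_t$ and $\Phi_{t-1}:D_{t-1}\to\mathbb R^n$ is a homeomorphism. Then every solution has $\tilde r_{t-1}\sim v_t'\Phi_{t-1}$ for some $v_t\neq0$, $t=1,\dots,T$. The direction of $v_T$ determines $\tilde r_0,\dots,\tilde r_{T-1}$.*

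This covers exponential families whose natural parameter ranges over $\mathbb R^n$ and whose sufficient statistic diverges outside compact sets. When $G_t$ is a homeomorphism in $s_{t-1}$ alone, it also shows that the dimension bound needs Assumption 3(c) only for the last date.

### 3.5 Weaker Assumptions

Two examples mark the limits of Theorem 1.

First, a restriction on conditional means cannot replace Assumption 1. In (2), take any function $\chi$ with a bounded derivative and set

$$\tilde\omega_t=\omega_t+\epsilon\,\rho_\omega^{t-T}E[\chi(\kappa_T)\mid\kappa_t].$$

For small $\epsilon$ this is a candidate, and $E[\tilde\omega_t\mid I_{t-1}]=\rho_\omega\tilde\omega_{t-1}$. The mean restriction thus leaves an infinite-dimensional set.

Second, the tail conditions cannot simply be deleted. Let $d=T=1$, $y=\beta x+\omega$, $x=\omega-\kappa$ and

$$s_1=s_0+\tfrac12(\log S,\log S^*),$$

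where $S$ and $S^*$ are independent positive stable variables with Laplace transform $e^{-\sqrt u}$. Given $s_0$, the variable $\tilde\omega_1=e^{2\omega_1}+e^{2\kappa_1}$ is distributed as $\tilde\omega_0^2S$, where $\tilde\omega_0=e^{\omega_0}+e^{\kappa_0}$. This is a solution that violates (4).

## 4 Identification

### 4.1 Reduced Form Representation

With normal innovations, the solutions can be read off the transition law of the data. Let $\varepsilon_t$ have covariance matrix $\Sigma_t$, and take two histories with forecasts $a$ and $a^*$. The log likelihood ratio between the two conditional distributions of $w_t$ is

$$(a-a^*)'\Sigma_t^{-1}s_t+\text{constant}. \tag{7}$$

This device is familiar from nonlinear independent component analysis (Hyvärinen and Morioka (2016)).

Since $a-a^*$ ranges over $\mathbb R^n$, Theorem 1 implies that every solution, at every date $t\ge1$, is an increasing function of one such ratio. In particular, the true production frontiers, one for each level of productivity, are the level sets of an observable likelihood ratio. What remains is to choose the pair of histories.

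### 4.2 Sign Restrictions

AFKLS select between their two solutions by assuming $\theta>0$. Along (3), input demand can be rewritten as

$$x_t=\pi+\theta(1+\lambda\gamma^t)\,\tilde\omega_t+(1+\lambda\gamma^t)\,\kappa_t.$$

Every path with $1+\lambda\gamma^t>0$ at all dates therefore has an AR(1) input shock and a positive response to productivity. The restriction removes none of these paths.

A stronger restriction is the AFKLS moment inequality $\operatorname{Cov}(x_t,\tilde\omega_t)\ge0$ combined with $\tilde\beta_t\ge0$. Together they say that $0\le\tilde\beta_t\le\beta^{OLS}$. Suppose $\beta>0$ and the shocks are stationary and uncorrelated, so that $\beta<\beta^{OLS}<\beta+1/\theta$. By (3), the restriction becomes

$$\lambda\gamma^t\in[\underline\lambda,\overline\lambda]\ \text{ for all }t,\qquad\text{where }-1<\underline\lambda<0<\overline\lambda<\infty.$$

If $\gamma>1$, only the last date binds. The identified set for the elasticity at date $t$ then has width of order $\gamma^{-(T-t)}$. For the last date it is all of $[0,\beta^{OLS}]$, whatever the value of $T$. If $\gamma<1$, the same is true with time reversed. In neither case is the direction of the trend identified.

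### 4.3 A Backward-Looking Timing Assumption

Assumption 1 says that inputs do not anticipate productivity. Full flexibility suggests a second restriction: inputs should not reflect past productivity either. For a single date $\tau\ge1$, consider the following conditions on a solution.

- **(B)** $\tilde\omega_{\tau-1}$ and $x_\tau$ are independent given $\tilde\omega_\tau$.
- **(S)** Each $x_\tau^j$ is stochastically nondecreasing in $\tilde\omega_\tau$.

Neither requires a model of the inputs. Condition (B) yields the usual moments with time reversed, such as $E[x_\tau(\tilde\omega_{\tau-1}-E[\tilde\omega_{\tau-1}\mid\tilde\omega_\tau])]=0$. The next assumption describes DGPs for which (B) and (S) are both valid and sufficient.

**Assumption 4.** (a) The pairs $(a_\tau^j,\varepsilon_\tau^j)$, $j=0,\dots,d$, are mutually independent with finite variances. The ratios $R_j^2=\operatorname{Var}(a_\tau^j)/\operatorname{Var}(s_\tau^j)$ are distinct.

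(b) Each $h_\tau^j$ is nondecreasing in $\omega$ and strictly decreasing in $\kappa^j$. If $h_\tau(\omega,\kappa)=h_\tau(\omega^*,\kappa^*)$ and $\omega^*>\omega$, then $\kappa^*\ge\kappa$ in every coordinate.

Part (a) parallels the distinct-autocorrelation condition of blind source separation (Belouchrani, Abed-Meraim, Cardoso, and Moulines (1997)). Part (b) treats $\kappa^j$ as the price of input $j$. Its last clause says that, of two firms using the same inputs, the more productive faces weakly higher prices. In the stationary benchmark with independent shocks, Assumption 4 reduces to $\rho_\omega\ne\rho_x$ once the sign of $\kappa$ is reversed.

**Theorem 3.** *Under Assumptions 1–4, the truth is the only solution that satisfies (B) and (S). Thus $f_0,\dots,f_T$ are point identified up to the units of productivity, even when $T=1$.*

### 4.4 Lessons for Applied Work

When shocks have linear first-order dynamics, an estimated trend in elasticities rests on something beyond the usual timing assumption. Often this is the constancy of the elasticity, or of the persistence parameter, within an estimation window. That restriction should be reported as an identifying assumption, and (3) and (5) show how to assess sensitivity to it.

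By the same token, little extra information is needed. Under our assumptions, outside measurement of the elasticities at one point suffices (Corollary 1), as do second-order dynamics in input prices (Proposition 1). Conditions (B) and (S) need no additional data, but (B) is inappropriate if inputs have adjustment costs or their prices are correlated with productivity.

## 5 Conclusion

For the DGPs studied here, timing and information set assumptions determine a nonseparable, time-varying technology up to at most one number per flexible input. With linear first-order dynamics and condition (6), that bound is attained, and the isolated pseudo-solution of the benchmark becomes a continuum of spurious trends. With independent shocks that differ in predictability and have known signs, one backward-looking restriction and one sign restriction remove the ambiguity. Whether Theorem 1 holds for common heavy-tailed innovations, or with fixed effects, remains open.

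## Appendix

For distributions on the line, $\preceq$ denotes first-order stochastic dominance. It is preserved under weak limits.

**Lemma 1.** *Let $p(\cdot\mid a)$ be regular on $D$, in the sense of Section 3.4. Let $\psi:D\to\mathbb R$ be continuous and attain neither a maximum nor a minimum. Let $Q_a$ be the distribution of $\psi$ under $p(\cdot\mid a)$. If every two of the $Q_a$ are ordered by $\preceq$, there is $v\ne0$ such that*

$$Q_a\preceq Q_b\iff v'a\le v'b.$$

*Proof.* Let $P_a$ be the measure with density $p(\cdot\mid a)$, and put $\phi(a)=\int\arctan\psi\,dP_a$. By Scheffé's lemma $P_a$ is continuous in total variation, so $\phi$ is continuous. Two ordered distributions with the same mean of $\arctan$ are equal. Hence

$$Q_a\preceq Q_b\iff\phi(a)\le\phi(b). \tag{A.1}$$

For $E\subset D$ of positive measure, write $\ell_E(a)=\log P_a(E)$.

*Step 1: a curvature bound uniform in $E$.* By (R1), $p(w\mid a)e^{M_K|a|^2/2}$ is log-convex in $a\in K$. By Hölder's inequality, so is its integral over $E$. Thus, if $a$ lies on the segment joining $a',a''\in K$,

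$$\ell_E(a)\le\max\{\ell_E(a'),\ell_E(a'')\}+M_K|a'-a''|^2/8. \tag{A.2}$$

*Step 2: remote events have steep log probabilities.* Let $E_1,E_2,\dots$ have positive measure and eventually miss each compact subset of $D$. Let $B$ be a closed ball with center $b$ and radius $\delta>0$. Let $b_1,\dots,b_{2n}$ be the points obtained by changing one coordinate of $b$ by $\pm\delta$.

For each $w$, one of these changes has inner product at least $\delta|\nabla_a\log p(w\mid b)|/\sqrt n$ with the score. Taylor's theorem and (R1) therefore give

$$\sum_{i=1}^{2n}p(w\mid b_i)\ \ge\ p(w\mid b)\exp\left\{\frac{\delta}{\sqrt n}\,|\nabla_a\log p(w\mid b)|-\frac{M_B\delta^2}{2}\right\}.$$

Integrating over $E_m$ and using (R2), we get $\sum_iP_{b_i}(E_m)/P_b(E_m)\to\infty$. So for every such $B$,

$$\sup_B\ell_{E_m}-\inf_B\ell_{E_m}\to\infty. \tag{A.3}$$

*Step 3: $\phi$ is quasi-convex and quasi-concave.* Take $c_m<\sup\psi$ increasing to $\sup\psi$, and let $E_m=\{\psi>c_m\}$. These sets are open and nonempty. They eventually miss each compact set because the supremum is not attained. By (A.1), each $\ell_{E_m}$ is a nondecreasing function of $\phi$. In view of (A.3), $\phi$ is therefore constant on no ball.

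Suppose that $a$ lies on the segment joining $a'$ and $a''$, and that $\phi(a)>\max\{\phi(a'),\phi(a'')\}$. By continuity there is a ball $B$ on which $\phi$ lies strictly between these two values. For all $b\in B$ and all $m$,

$$\max\{\ell_{E_m}(a'),\ell_{E_m}(a'')\}\le\ell_{E_m}(b)\le\ell_{E_m}(a).$$

By (A.2), the oscillation of $\ell_{E_m}$ on $B$ is bounded in $m$. This contradicts (A.3), so $\phi$ is quasi-convex.

Now take $E_m=\{\psi\le c_m\}$ with $c_m>\inf\psi$ decreasing to $\inf\psi$. Each $\ell_{E_m}$ is a nondecreasing function of $-\phi$, and the same argument shows that $-\phi$ is quasi-convex.

*Step 4: the contours are parallel hyperplanes.* Let $c$ be interior to the range of $\phi$. The open set $\{\phi>c\}$ and its complement are both nonempty and convex. By the separating hyperplane theorem, $\{\phi>c\}$ is an open half-space. These half-spaces are nested, so they have a common inward normal $v$. Hence $\phi$ is a nondecreasing function of $v'a$. It is strictly increasing because $\phi$ is constant on no ball. Now apply (A.1). ∎

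**Proof of Theorem 1.** If (4) holds, then $v_t's_t$ is an increasing function of $\tilde\omega_{t-1}$ plus the variable $v_t'\varepsilon_t$, which is independent of $I_{t-1}$. Assumption 1 follows.

Conversely, take a solution and fix $t\ge1$. Put $\psi=\tilde r_t\circ W_t$. This function is continuous on $\mathbb R^n$. It has no local extremum, because $D_t$ is open and $\tilde r_t$ is strictly increasing in $y$. The same is true of $\tilde\omega_{t-1}$ as a function of the history $\mathbf s=(s_0,\dots,s_{t-1})$.

Let $Q_a$ be the distribution of $\psi(a+\varepsilon_t)$. Then $\tilde\omega_t$ has distribution $Q_{G_t(\mathbf s)}$ given $I_{t-1}$. Applying Assumption 1 to all rational $c$ gives a set of histories of probability one on which

$$\tilde\omega_{t-1}(\mathbf s)\le\tilde\omega_{t-1}(\mathbf s^*)\ \Longrightarrow\ Q_{G_t(\mathbf s)}\preceq Q_{G_t(\mathbf s^*)}. \tag{A.4}$$

This set is dense, since histories have a positive density. Because $\tilde\omega_{t-1}$ is continuous and has no local maximum, any pair satisfying the premise of (A.4) is a limit of pairs from this set that satisfy it strictly. By weak continuity, (A.4) holds for all pairs.

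As $G_t$ is onto, every two of the $Q_a$ are ordered. The family $e^{-V_t(s-a)}$ is regular by Assumption 3(a) and (b), so Lemma 1 supplies a vector $v=v_t$.

By (A.4), $v'G_t(\mathbf s)=g(\tilde\omega_{t-1}(\mathbf s))$ for a nondecreasing $g$. If $g$ were constant on an interval, $v'G_t$ would be constant on an open set of histories, which is impossible for an open map $G_t$. So $g$ is strictly increasing. It maps an interval onto $\mathbb R$, so it is continuous. This proves $\tilde\omega_{t-1}\sim v'a_t$.

Next take $b$ with $v'b=0$. Lemma 1 gives $Q_{a+b}=Q_a$ for all $a$. Hence, for each $c$, the bounded function

$$z\mapsto1\{\psi(z+b)>c\}-1\{\psi(z)>c\}$$

integrates to zero against every translate of $e^{-V_t}$. Wiener's theorem states that the translates of an integrable function whose Fourier transform has no zeros span a dense subspace of $L^1(\mathbb R^n)$ (Rudin (1991, Chapter 9)). By Assumption 3(c), the displayed function therefore vanishes almost everywhere. Taking all rational $c$ and using continuity gives $\psi(z+b)=\psi(z)$ for all $z$.

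Thus $\psi(z)=m(v'z)$ for a continuous $m$. Having no local extremum, $m$ is strictly monotone. It is increasing because $Q_a$ increases with $v'a$. This proves $\tilde\omega_t\sim v's_t$.

Finally, take two solutions, with vectors $v_t$ and $v_t^*$. They agree at date $t$ if and only if $v_t^*$ is a positive multiple of $v_t$. Since $G_t$ is onto, they agree at date $t-1$ under exactly the same condition. Agreement therefore propagates in both directions. ∎

**Proof of Corollary 1.** Let $J$ be the derivative of $W_t^{-1}$ at the given point, and let $b\in\mathbb R^d$ be a solution's vector of elasticities there. The function $v_t'W_t^{-1}$ is constant along that solution's frontier through the point. Differentiating along the frontier gives $J'v_t=c\,(1,-b')'$ for a scalar $c$. Here $c\neq0$ because $J$ is nonsingular, and $c\ge0$ by monotonicity in $y$. So $b$ determines the direction of $v_t$, and Theorem 1 applies. ∎

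**Proof of Theorem 2.** The second relation in (4) reads $\tilde\omega_{t-1}\sim(A_t'v_t)'s_{t-1}$. For $t\ge2$ it says that $v_{t-1}$ is a positive multiple of $A_t'v_t$. For $t=1$ it defines $v_0$. Rescaling gives (5). The sequence is a candidate exactly when $v_t\in C_t$ for all $t$. The admissible $v_T$ thus form an intersection of linear preimages of convex cones, which is a convex cone.

Now assume (6), and write $v=(v^0,\bar v)$. At fixed $x$, raising $y$ raises $\omega$ by some $\Delta>0$ and changes $v's$ by at least $(v^0-L|\bar v|)\Delta$. So $e_0$ is interior to each $C_t$. The truth is a solution, so $A_t'e_0$ is a positive multiple of $e_0$. By continuity, every $v_T$ close to $e_0$ is admissible. Different directions give different solutions. ∎

The next lemma is a form of Pexider's functional equation.

**Lemma 2.** *Let $F_0,\dots,F_d$ be continuous, and suppose $\sum_iF_i(s^i)$ equals a function of $v's$ for almost every $s\in\mathbb R^n$. If $v^j\neq0$ and $v^k\neq0$ for some $j\ne k$, then $F_j$ and $F_k$ are affine, with slopes $bv^j$ and $bv^k$ for a common $b$.*

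*Proof.* The sum is invariant under any shift orthogonal to $v$. This holds almost everywhere, and hence everywhere by continuity. So for all $u$, $s^j$ and $s^k$,

$$F_j(s^j+u/v^j)-F_j(s^j)=F_k(s^k)-F_k(s^k-u/v^k).$$

Both sides must depend on $u$ alone. Their common value is additive and continuous in $u$, so it equals $bu$. ∎

**Proof of Proposition 1.** (a) At the given date, (4) says that $\sum_jv_t^jg_t^j(s^j)\sim v_{t-1}'s$. Hence $v_t$ and $v_{t-1}$ have their nonzero coordinates in the same positions. If there were two such positions, Lemma 2 would make two of the $g_t^j$ affine. So $\tilde\omega_t\sim\pm s_t^j$ for some $j$. For each $j$, at most one sign is increasing in $y$. By Theorem 1, date $t$ determines the solution.

(b) By (4), $v_t'a_t$ does not depend on $\kappa_{t-2}$. Neither does $a_t^0$, by (4) applied to the truth. Writing $v_t=(v^0,\bar v)$, we get $\bar v'B_2=0$, so $\bar v=0$. Monotonicity gives $v^0>0$. The solution agrees with the truth at date $t$, and hence at all dates. ∎

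**Proof of Proposition 2.** Write $\tilde\omega_t=\psi_t(s_t,k_t)$. Let $Q_{a,k}$ be the distribution of $\psi_t(a+\varepsilon_t,k)$, which is weakly continuous in $(a,k)$. By full support, the argument for (A.4) gives

$$\psi_{t-1}(s,l)\le\psi_{t-1}(s^*,l^*)\ \Longrightarrow\ Q_{G_t(s),k}\preceq Q_{G_t(s^*),k^*}$$

for all values $l,l^*$ of lagged capital and $k,k^*$ of current capital. Taking $(s,l)=(s^*,l^*)$ shows that $Q_{a,k}$ does not depend on $k$. Wiener's theorem, applied to $1\{\psi_t(\cdot,k)>c\}-1\{\psi_t(\cdot,k^*)>c\}$, then shows that $\psi_t$ does not depend on $k$. The rest of the proof of Theorem 1 is unchanged. ∎

**Proof of Proposition 3.** The true error-free data satisfy $w_t=\text{constant}+\Pi w_{t-1}+\text{innovation}$, with $\Pi$ nonsingular. So $\Gamma_t=\operatorname{Cov}(w_t,w_{t-1})$ is nonsingular, and $\operatorname{Cov}(w_t,w_{t-2})=\Pi\Gamma_{t-1}$.

If a sum of two independent random variables is normal, both are normal, possibly degenerate (Cramér (1936)). Applying this to all linear combinations shows that $\tilde w_t=(\tilde y_t,x_t)$ is a normal process. It is nonsingular because it has a density. Its covariances between distinct dates equal those of $w_t$.

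The forecast $\tilde a_t$ of $\tilde w_t$ from its own past is affine in that past. It is onto and open because $\operatorname{Cov}(\tilde a_t,\tilde w_{t-1})=\Gamma_t$. Theorem 1 therefore applies with $s_t=\tilde w_t$. For $t\ge1$ it gives $\tilde\omega_t\sim b_t'\tilde w_t$, where $b_t=(1,-\tilde\beta_t)'$.

For $t\ge2$ it also gives $b_t'\tilde a_t\sim b_{t-1}'\tilde w_{t-1}$. Both sides are affine in the history, so $b_t'\tilde a_t=\text{constant}+\tilde\rho_tb_{t-1}'\tilde w_{t-1}$ with $\tilde\rho_t>0$. Taking covariances with $\tilde w_{t-2}$ yields $b_t'\Pi\Gamma_{t-1}=\tilde\rho_tb_{t-1}'\Gamma_{t-1}$. Thus $\Pi'b_t=\tilde\rho_tb_{t-1}$. Up to scale this is (5) in the coordinates $(y,x)$, whose solutions are (3). ∎

**Proof of Proposition 4.** Follow the proof of Theorem 1 up to the use of Wiener's theorem, with $\psi=\tilde r_t$ on $D_t$ and $\Phi_{t-1}$ in place of $G_t$. This gives $\tilde r_{t-1}\sim v_t'\Phi_{t-1}$. By Lemma 1, the direction of $v_t$ is determined by the ordering of the $Q_a$. That ordering is unchanged by increasing transformations of $\tilde r_t$. So $\tilde r_t$ determines $\tilde r_{t-1}$, and the claim follows by backward induction from $T-1$. ∎

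**Proof of Theorem 3.** Applying (4) to the truth gives $\omega_{\tau-1}\sim a_\tau^0$. By Assumption 4(a), $(\omega_{\tau-1},\omega_\tau)$ is then independent of $\kappa_\tau$. This gives (B) for the truth and, with Assumption 4(b), also (S).

Now take any solution satisfying (B) and (S), and drop the subscript $\tau$ from $v$, $s$, $a$, $\varepsilon$ and $x$. By Theorem 1, $\tilde\omega_\tau\sim v's$ and $\tilde\omega_{\tau-1}\sim v'a$. The pair $(\tilde\omega_\tau,x)$ is a continuous one-to-one function of $s$, so it carries the same information as $s$. By (B) and independence,

$$\sum_jv^jm_j(s^j)=E[v'a\mid s]=E[v'a\mid v's],\qquad m_j(z)=E[a^j\mid s^j=z]. \tag{A.5}$$

This holds almost everywhere, since $s$ has a positive density.

We check that each $m_j$ has a continuous version. Let $q=e^{-V_\tau}$. Assumption 3(a) gives

$$q(z+b)+q(z-b)\ge2q(z)e^{-M|b|^2/2},$$

and integrating over $b$ shows that $q$ is bounded. By independence, the density $q_j$ of $\varepsilon^j$ is proportional to a section of $q$, so it is positive, bounded and continuous. Then

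$$m_j(z)=\frac{E[a^jq_j(z-a^j)]}{E[q_j(z-a^j)]}$$

is continuous by dominated convergence.

Suppose $v^j$ and $v^k$ are nonzero for some $j\ne k$. By (A.5) and Lemma 2, $m_j$ and $m_k$ are affine with the same slope $b$. Then

$$\operatorname{Var}(a^j)=\operatorname{Cov}(a^j,s^j)=\operatorname{Cov}(m_j(s^j),s^j)=b\operatorname{Var}(s^j),$$

and likewise for $k$. This gives $R_j^2=R_k^2$, contrary to Assumption 4(a). Hence $\tilde\omega_\tau\sim\pm s^j$ for some $j$.

Neither $-\omega$ nor, by Assumption 4(b), any $-\kappa^j$ is strictly increasing in $y$. If $\tilde\omega_\tau\sim\kappa^j$, independence and Assumption 4(b) make $E[\arctan x^j\mid\kappa^j]$ strictly decreasing, which contradicts (S). So $\tilde\omega_\tau\sim\omega_\tau$. By Theorem 1, the solution agrees with the truth at every date. ∎
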